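# Linearly Constrained Duals and the Bit Complexity of Semialgebraic Convex Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider convex programs (P) whose objective and constraint functions have the form $h(Ax+a)+bx+c$. Here $h$ comes from a fixed finite list of finite convex functions, semialgebraic with algebraic coefficients. The other data lie in a fixed real number field. A strictly feasible point is given, but no bound on the solutions. Rockafellar attached to (P) a dual problem (D) whose only possibly nonlinear constraints come from the sets $C=\operatorname{dom}h^*$. We show that these sets alone decide whether (P) and (D) can be solved in polynomial time in binary notation.

Exactly feasible, $\varepsilon$-optimal solutions of (D) can be computed in polynomial time, over every such field, if and only if every $C$ is semilinear, that is, a finite union of relatively open polyhedra. The same holds for (P) if and only if every $C$ is a polytope. In the semilinear case (P) can still be solved in polynomial time, provided that powers of two are written by their exponents. The lower bounds are unconditional, and they hold for programs with optimal value in $[-1,0]$.

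If the sets $C$ include a nonpolyhedral convex body and its polar body, then over a suitable field even a rough approximation of the optimal value is PosSLP-hard.

## 1. Introduction

The general polynomial-time methods of convex programming need a ball known to contain a nearly optimal solution, and their running time grows with the logarithm of its radius [10]. An adequate radius can be read off from the data for linear and convex quadratic programs [11] and for unconstrained geometric programs [18]. By a recent theorem of Slot, Steurer and Wiedmer [17], the same is true for a convex polynomial minimized over a polyhedron. Nonlinear constraints change the situation. In Khachiyan's example $x_1\ge 2$, $x_{j+1}\ge x_j^2$, every feasible point has exponentially many digits; see [13, 19].

Rockafellar [16] proposed solving convex programs through a dual whose constraints are linear, apart from membership in the domains of certain conjugate functions. For differentiable, faithfully convex data, he showed that the dual objective is infinitely steep at the relative boundary of these domains. On this ground the dual may be regarded as essentially linearly constrained even when the domains are curved. It is natural to ask what a linearly constrained dual is worth computationally, and whether an essentially linear one is worth as much.

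We answer these questions for programs built from any fixed finite list of finite, convex, semialgebraic functions with algebraic coefficients, when a strictly feasible point is given. There are three cases.

- If the conjugate domains are polytopes, both problems can be solved to any accuracy in polynomial time.
- If they are semilinear but not all polytopes, primal solutions may need exponentially many digits. The dual can nevertheless be solved in polynomial time, and a primal solution can be produced in compressed form.
- If some domain is not semilinear, there are programs with optimal value in $[-1,0]$ for which every feasible dual solution has exponentially many digits. Steepness does not prevent this.

The negative statements hold over a number field that depends on the list of functions.

These lower bounds concern writing down solutions in binary. As for the optimal value alone, we show that in the third case approximating it is at least as hard as deciding exactly whether the dual is consistent. When the domains include a nonpolyhedral convex body and its polar body, we prove that the latter problem is PosSLP-hard. We do not know whether this polarity assumption can be removed.

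The algorithm uses the facial reduction of Borwein and Wolkowicz [8], in a form going back to the treatment of degenerate geometric and $\ell^p$-programs [9, 14] and to Abrams [1]. Reducing directions are used to recover nearly optimal points in [12], and they are related to the size of solutions in [13]. For semilinear domains the reduction meets only finitely many faces in each block, so that rounding is never needed and lengths do not accumulate. The hardness proof extends the argument of Tarasov and Vyalyi [20] for semidefinite programs; see also [7]. The classification of fixed semialgebraic extensions of linear programming was begun by Bodirsky, Jonsson and von Oertzen [6], whose dividing line is a form of convexity. Ours lies inside the convex case.

## 2. The problems (P) and (D)

Semialgebraic sets and functions are always understood to be defined with real algebraic coefficients. Their elementary theory is in [5]. A *dictionary* $\mathcal H$ is a finite set of finite, convex, semialgebraic functions, each defined on some $R^d$. For $h\in\mathcal H$ let $C_h=\{z\mid h^*(z)<+\infty\}$, where $h^*$ is the conjugate of $h$.

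Let $K$ be a real number field. A *program over* $(\mathcal H,K)$ is the problem (P) of minimizing $f_0(x)$ subject to $f_1(x)\le0,\dots,f_m(x)\le 0$, where

$$f_i(x)=h_i(A_ix+a_i)+b_ix+c_i .\tag{2.1}$$

Here $h_i\in\mathcal H$, or else the term $h_i$ is absent, and the entries of $A_i,a_i,b_i,c_i$ lie in $K$. The program is *initialized* if $f_i(0)<0$ for $i=1,\dots,m$. Any known strictly feasible point with coordinates in $K$ can be moved to the origin.

Write

$$T_ix=(b_ix,A_ix),\qquad t_i=(c_i,a_i),\qquad E_i=\{(u,v)\mid u+h_i(v)\le0\}.$$

Then $f_i(x)<0$ means $T_ix+t_i\in\operatorname{int}E_i$. The support function $\sigma_i$ of $E_i$ is finite exactly on the convex cone

$$F_i=\{(y,z)\mid y\ge0,\ z\in yC_{h_i}\},\tag{2.2}$$

and $\sigma_i(y,z)=yh_i^*(z/y)$ for $y>0$. If $h_i$ is absent, then $F_i=R_+$ and $\sigma_i$ vanishes there. Put $F=F_0\times\dots\times F_m$. For $p=(p_0,\dots,p_m)\in F$, with $p_i=(y_i,z_i)$, put

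$$G(p)=\sum_{i=0}^m\,[t_ip_i-\sigma_i(p_i)],\qquad T^*p=\sum_{i=0}^m\,(y_ib_i+A_i^*z_i).$$

The dual problem (D), called $(D_1)$ in [16], is to maximize $G(p)$ subject to

$$p\in F,\qquad y_0=1,\qquad T^*p=0.\tag{2.3}$$

By the definition of the conjugate,

$$\sum_{i=0}^m y_if_i(x)\ \ge\ G(p)+x\,T^*p\qquad\text{for all }x\text{ and all }p\in F.\tag{2.4}$$

Thus a feasible solution of (D) certifies a lower bound on $\inf(P)$. Exact feasibility matters here, because $x$ is not bounded. For initialized programs one has

$$\inf(P)=\sup(D),\tag{2.5}$$

and in particular $\inf(P)=-\infty$ exactly when (D) is inconsistent. This follows from [15, Theorem 28.2] and [16, Theorem 2]. The proof of the latter uses only that the $h_i$ are finite and convex.

An *$\varepsilon$-solution* of either problem is an exactly feasible solution whose value is within $\varepsilon$ of the optimum. We take $\varepsilon$ to be a negative power of 2.

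Elements of $K$ are written by their rational coordinates in a fixed basis, in binary, and $L$ denotes the length of the program. The dictionary and the field are fixed, and all constants may depend on them. Outputs may lie in a fixed finite extension of $K$. We call an object *short* if its length is polynomial in $L+\log(1/\varepsilon)$. We call a number *moderate* if its absolute value is at most $2$ raised to such a polynomial. Linear equations and linear programs over a fixed real number field can be solved exactly in polynomial time [4].

**Lemma 1.** *Let $\varphi$ be a fixed real-valued semialgebraic function on a subset of $R^d$. For $q\in K^d$ of length $\ell$, one can decide whether $\varphi(q)$ is defined, and if so compute it within $\delta$, in time polynomial in $\ell+\log(1/\delta)$. Moreover $|\varphi(q)|\le 2^{O(\ell)}$.*

*Proof.* The graph of $\varphi$ is described by the signs of finitely many fixed polynomials in $(q,\tau)$. Since $\varphi$ is single-valued, $\varphi(q)$ is a root of one of them that does not vanish identically in $\tau$ at $q$. The coefficients of this polynomial in $\tau$ have length $O(\ell)$ in a fixed number field. The nonzero ones therefore have absolute values between $2^{-O(\ell)}$ and $2^{O(\ell)}$, which bounds the roots. The domain of $\varphi$ and the relation $\varphi(q)\le\tau$ have fixed quantifier-free descriptions, so bisection gives the rest. ∎

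**Lemma 2.** *Let $\psi:R^N\to R\cup\{+\infty\}$ be convex. Suppose that at rational points one can decide finiteness of $\psi$ and approximate its value in polynomial time. Suppose rational numbers $M$ and $\rho,R>0$ are given such that*

$$|q|\le\rho\ \Rightarrow\ \psi(q)\le M,\qquad\qquad \psi(q)\le M+2\ \Rightarrow\ |q|\le R .$$

*Then a rational $q$ with $\psi(q)\le\inf\psi+\varepsilon$ can be found in polynomial time.*

*Proof.* The closure of $\{(q,s)\mid\psi(q)\le s\le M+2\}$ contains a known ball about $(0,M+1)$. It lies in a known ball, because convexity gives $\psi(q)\ge\psi(0)-(R/\rho)(M-\psi(0))$ for $|q|\le R$. Evaluation of $\psi$ provides a weak membership oracle for this body. By the Yudin–Nemirovskii theorem [10, §4.3], weak linear optimization over a convex body with such an oracle and such balls takes polynomial time. Minimize $s$ to high accuracy, and then move the resulting point slightly toward $(0,M+1)$ so that it enters the interior. ∎

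## 3. The nature of the dual constraints

A set is *semilinear* if it is a finite union of sets, each defined by finitely many linear equations and strict linear inequalities. If every $C_h$ is semilinear, so is the feasible set of (D). This is the precise sense in which we shall say that (D) is linearly constrained.

In this case each cone $F_i$ is a finite union of relatively open polyhedra. By the transfer principle for real closed fields, these can be taken to have algebraic coefficients. A piece that meets a face of $F_i$ is contained in that face [15, Theorem 18.1]. Hence $F_i$ has finitely many faces, and each is a union of pieces. The closure of each face is a polyhedral cone [15, Theorem 19.6]. Generators and inequalities for these cones depend only on $\mathcal H$ and may be tabulated in advance.

In every other case the dual constraints contain something close to a parabola.

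**Lemma 3.** *Let $C$ be a convex semialgebraic set that is not semilinear. There are vectors $z^0,e,e'$ with algebraic entries such that, for $|s|\le2$ and $|u|\le2$,*

$$u>s^2+\tfrac12|s|^3\ \Longrightarrow\ z^0+se+ue'\in C\ \Longrightarrow\ u\ge s^2-\tfrac12|s|^3 .\tag{3.1}$$

*If $C$ is compact with nonempty interior, the first implication can be made to hold with $\operatorname{int}C$ in place of $C$.*

*Proof.* Choose an affine subspace $V$ of least dimension such that $C'=C\cap V$ is not semilinear. Then $C'$ has interior in $V$. Its closure is not polyhedral. Otherwise $C'$ would be the union of a relatively open polyhedron and its sections by the affine hulls of the facets, and these sections are semilinear by minimality. When $C$ is compact with interior, it is itself not polyhedral, and we take $V$ to be the whole space instead.

The boundary of $C'$ in $V$ has a dense open subset consisting of finitely many connected analytic hypersurfaces. Suppose each of these lay in a hyperplane. Every open cell of the resulting arrangement would then be contained in $C'$ or disjoint from it. The closure of $C'$ would be a convex finite union of polyhedra, and hence polyhedral.

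There is therefore a boundary point $z^0$ at which the boundary is analytic and has nonzero curvature in some tangent direction $e$. For a suitable inward normal $e'$, the boundary in the plane $z^0+se+ue'$ is locally $u=s^2+O(|s|^3)$. Replacing $e,e'$ by $\lambda e,\lambda^2e'$ with $\lambda$ small gives (3.1). The required properties are first-order conditions on $(z^0,e,e')$ with algebraic coefficients, so they have an algebraic solution. ∎

Suppose that $C=C_h$ is as in Lemma 3 and that $K$ contains the entries of $z^0,e,e'$. For nonnegative variables $\alpha,\beta,\gamma$, let $B(\alpha,\beta,\gamma)$ denote the following constraints on them and on a new pair $(y,z)$ in the cone (2.2) of $h$:

$$y=\alpha,\qquad z=\alpha z^0+\beta e+2\gamma e',\qquad \beta\le\alpha,\qquad\gamma\le\alpha .$$

Taking $s=\beta/\alpha$ and $u=2\gamma/\alpha$ in (3.1), we obtain

$$\bigl[\,0<\beta\le\alpha,\ \ \beta^2=\alpha\gamma\,\bigr]\ \Longrightarrow\ B(\alpha,\beta,\gamma)\ \Longrightarrow\ \beta^2\le4\alpha\gamma .\tag{3.2}$$

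## 4. Examples

The following examples indicate the scope of the results in §§5–6.

*Example 1.* (Quasiseparable and $\ell^p$-programming.) Every convex subset of the line is semilinear. Thus any dictionary of functions of one variable gives linearly constrained duals. A sum of terms is put in the form (2.1) by bounding each term by a new variable. Initialization can be preserved if the input includes a rational $\eta>0$ with $f_i(0)\le-\eta$ for $i\ge1$. This covers the quadratic and $\ell^p$-programs of Peterson and Ecker, with exponents from a fixed finite set of rationals.

*Example 2.* (Superlinear growth.) If $h(v)/|v|\to+\infty$ as $|v|\to\infty$, then $C_h$ is the whole space. Any convex semialgebraic function of this kind may be added to the dictionary, however its variables interact. Neither differentiability nor faithful convexity is needed.

*Example 3.* (A steep conjugate.) The function $h(v)=(1+|v|^2)^{1/2}$ is analytic and strictly convex, and $C_h$ is the closed unit ball. In one variable this is a polytope. In two variables it is a disk, which is its own polar, and (3.1) holds with rational vectors. All the negative results of §6 therefore hold for this single function with $K=Q$. The programs constructed for it in Theorem 3(a) even satisfy the interiority hypothesis of [16, Theorem 1].

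*Example 4.* (A polyhedral closure is not enough.) Let $\Delta$ be the closed unit disk. For $z'\in R^2$ define

$$h^*(z',z_3)=z_3^2+\operatorname{dist}(z',\Delta)^2/z_3\qquad(z_3>0).$$

Set $h^*=0$ on $\Delta\times\{0\}$ and $h^*=+\infty$ elsewhere. This function is closed, convex and superlinear, so its conjugate $h$ is finite. The closure of $C_h$ is a half-space, but $C_h$ is not semilinear.

## 5. Solution of (P) and (D) in the linearly constrained case

**Theorem 1.** *Suppose that $C_h$ is semilinear for every $h\in\mathcal H$, and fix $K$. There is a polynomial-time algorithm which, given an initialized program and $\varepsilon$, decides whether $\inf(P)=-\infty$. If $\inf(P)$ is finite, the algorithm produces a short feasible solution $p$ of (D) and a strictly feasible solution of (P) of the form*

$$x=\bar x+2^{\nu_1}d_1+\dots+2^{\nu_r}d_r ,\tag{5.1}$$

*with short vectors $\bar x,d_j$ and short integers $\nu_j$, such that $f_0(x)-G(p)\le\varepsilon$.*

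*Proof.* Enlarge $K$ to contain the tabulated data of §3. After subtracting a short constant from $f_0$, we may assume $f_0(0)<0$. Apply Lemma 1 to the reciprocal of the distance to the complement of $E_i$. This gives a short $\rho>0$ such that each $E_i$ contains the ball of radius $\rho$ about $t_i$. Consequently

$$G(p)\le-\rho|p|\qquad\text{for all }p\in F.\tag{5.2}$$

*Step 1: reduction.* We construct products of faces $\Phi^j=\Phi^j_0\times\dots\times\Phi^j_m$, each containing $F\cap\ker T^*$. Start with $\Phi^0=F$.

Given $\Phi^{j-1}$, let $g$ run through the tabulated generators of its closure. The relative interior of $\Phi^{j-1}$ consists of the combinations of these generators with positive coefficients. By Stiemke's theorem of the alternative, linear programming yields one of the following:

(i) numbers $\lambda_g\ge1$ with $\sum_g\lambda_gT^*g=0$;

(ii) a vector $d_j$ with $d_j\,T^*g\le0$ for every $g$, the inequality being strict for some $g$.

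In case (i) we stop. In case (ii) the linear function $p_i\mapsto(T_id_j)p_i$ is nonpositive on $\Phi_i^{j-1}$ for every $i$, and we put

$$\Phi_i^j=\{p_i\in\Phi_i^{j-1}\mid (T_id_j)p_i=0\}.\tag{5.3}$$

This is again a face of $F_i$. If $p\in\Phi^{j-1}$ and $T^*p=0$, then the nonpositive numbers $(T_id_j)p_i$ have sum zero, so $p\in\Phi^j$.

The dimension drops at each step, so the process ends after $r\le\dim F$ steps. Each linear program involves only $T$ and tabulated data. Hence all the $d_j$ are short, with a bound independent of $j$.

Write $\Phi=\Phi^r$. From (i) we have a short point $p^0\in\operatorname{ri}\Phi$ with $T^*p^0=0$. If its coordinate $y_0$ is zero, then $y_0$ vanishes throughout $\Phi$. In that case (D) is inconsistent and $\inf(P)=-\infty$. Otherwise we scale $p^0$ to be feasible for (D), and $\inf(P)$ is finite.

*Step 2: the dual solution.* Choose a short basis $q_1,\dots,q_N$ of the space

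$$\{p\in\operatorname{span}\Phi\mid T^*p=0,\ y_0=0\},$$

scaled so that $p^0\pm q_l\in\operatorname{ri}\Phi$. Let $\psi(\lambda)=-G(p^0+\sum\lambda_lq_l)$, with the value $+\infty$ when the argument lies outside $F$.

By Lemma 1, applied block by block, $\psi$ can be evaluated as Lemma 2 requires, and the numbers $G(p^0\pm q_l)$ are moderate. By convexity, $\psi$ has a moderate upper bound on $\{\sum|\lambda_l|\le1\}$. By (5.2) and Cramer's rule, its level sets at moderate levels have moderate radius. Lemma 2 now gives a short $(\varepsilon/4)$-solution $p$ of (D).

*Step 3: a reduced primal problem.* For $\Phi_i\ne\{0\}$ define

$$\bar f_i(x)=\sup\{(T_ix+t_i)p_i-\sigma_i(p_i)\mid p_i\in\Phi_i,\ y_i=1\}\ \le\ f_i(x).$$

Discard the constraints for which $\Phi_i=\{0\}$. The result is an initialized program over a second fixed dictionary, since there are only finitely many faces.

By (5.3), each $\Phi_i^j$ is the intersection of $F_i$ with a subspace. The restriction of $\sigma_i$ to $\Phi_i^j$, extended by $+\infty$, is therefore closed. It follows that the dual of the reduced program is (D) with the redundant constraint $p\in\Phi$. By (2.5), the reduced program has optimal value $\inf(P)$.

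Now let $q$ run through a short basis of $\operatorname{span}\Phi$, scaled so that $p^0\pm q\in\operatorname{ri}\Phi$. The functions $\bar f_i$ depend on $x$ only through the numbers $x\,T^*q$. Suppose $x$ is feasible for the reduced program and $\bar f_0(x)\le2$. Apply (2.4) for that program at the points $p'=p^0\pm q$. Since $T^*p^0=0$, we get

$$\pm\,x\,T^*q\le 2y_0'-G(p'),$$

and the right side is moderate.

Retain a set of coordinates of $x$ corresponding to a column basis of the matrix of $x\mapsto(x\,T^*q)_q$, and set the other coordinates to zero. This does not change the optimal value. The points just considered then have moderate norm, by Cramer's rule.

Apply Lemma 2, with $M=0$, to the function that equals $\bar f_0$ where all the reduced constraints hold strictly and equals $+\infty$ elsewhere. The required inner ball comes from $\rho$. We obtain a short $\bar x$, and then a short rational $\alpha$, such that

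$$\bar f_i(\bar x)<0\quad(i\ge1),\qquad \bar f_0(\bar x)<\alpha\le\inf(P)+\varepsilon/2 .\tag{5.4}$$

*Step 4: return to (P).* For this step replace $c_0$ by $c_0-\alpha$, so that the objective can be treated as one more strict constraint. Let $E_i^j$ be the closed convex set whose support function is $\sigma_i$ restricted to $\Phi_i^j$. Then $E_i^0=E_i$, and (5.4) says that $T_i\bar x+t_i\in\operatorname{int}E_i^r$ for every $i$. For a discarded constraint, $E_i^r$ is the whole space.

Put $w=T_id_j$. Since $wp_i\le0$ on $\Phi_i^{j-1}$, the vector $w$ belongs to the recession cone of $E_i^{j-1}$. The support function of $E_i^{j-1}-R_+w$ is $\sigma_i$ restricted to

$$\{p_i\in\Phi_i^{j-1}\mid wp_i\ge0\}=\Phi_i^j.$$

So $E_i^j$ is the closure of $E_i^{j-1}-R_+w$, and

$$\operatorname{int}E_i^j=\operatorname{int}E_i^{j-1}-R_+w .$$

For $\xi\in\operatorname{int}E_i^j$ it follows that

$$\tau(\xi,w)=\inf\{\tau\ge0\mid \xi+\tau w\in\operatorname{int}E_i^{j-1}\}$$

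is finite, and that $\xi+\tau w\in\operatorname{int}E_i^{j-1}$ for every larger $\tau$. As a function of the pair $(\xi,w)$, this is one of finitely many fixed semialgebraic functions. Lemma 1 applies to it.

Let $\Lambda$ be the total length of the vectors $T_i\bar x+t_i$ and $T_id_j$. For a large integer constant $D$, define

$$\nu_{r+1}=0,\qquad \nu_j=D(\Lambda+\nu_{j+1}),\qquad x^j=\bar x+\sum_{l>j}2^{\nu_l}d_l .$$

Each vector $T_ix^j+t_i$ has bounded dimension and length $O(\Lambda+\nu_{j+1})$. If it lies in $\operatorname{int}E_i^j$, then Lemma 1 gives

$$\tau(T_ix^j+t_i,\ T_id_j)<2^{\nu_j},$$

and hence $T_ix^{j-1}+t_i\in\operatorname{int}E_i^{j-1}$. By downward induction, $x=x^0$ is strictly feasible for (P) and has objective value below $\alpha$. Together with Step 2 this gives $f_0(x)-G(p)\le\varepsilon$.

The integers $\nu_j$ have $O(r+\log\Lambda)$ digits. The algorithm never needs to expand the points $x^j$. ∎

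For systems of inequalities, the initial point can be dispensed with.

**Corollary.** *Suppose that every $C_h$ is semilinear. Given any functions $f_1,\dots,f_m$ of the form (2.1), one can find in polynomial time either a point (5.1) with $f_i(x)<\varepsilon$ for all $i$, or a short dual certificate that the system $f_i(x)\le0$ has no solution.*

*Proof.* Minimize $s$ subject to $f_i(x)\le s$ and $s\ge-1$. A short translation of $s$ initializes this program. Theorem 1 gives feasible solutions with $s-G(p)\le\varepsilon/2$. Either $s<\varepsilon$, or $G(p)>0$ and $p$ is the certificate. ∎

*Remark.* Steps 1 and 2 use only the finite table of faces, the evaluation and size of the $\sigma_i$, and the radius $\rho$. They remain valid if $e^v$ and $\log(1+e^v)$ are added to the dictionary, provided that $f_0$ is affine and $f_i(0)\le-1$ for $i\ge1$. The conjugates are then entropy functions on $[0,\infty)$ and $[0,1]$, and $\rho=1/(8+8|c_i|)$ serves for such a block. Thus the optimal value and a dual $\varepsilon$-solution are still computable in polynomial time, although constraints like $e^{x_j}\le x_{j+1}+2$ can force primal solutions of tower size.

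When the domains are polytopes, the compressed notation is unnecessary.

**Theorem 2.** *Suppose that every $C_h$ is a polytope. For initialized programs with $\inf(P)$ finite, a short $\varepsilon$-solution of (P) can be found in polynomial time.*

*Proof.* Keep the normalization $f_0(0)<0$ and the point $p^0$ from the preceding proof. Let $v_R$ be the optimal value of (P) with the added constraint $|x|\le R$. Lagrange duality and the minimax theorem give

$$v_R=\max\{G(p)-R|T^*p|\ \mid\ p\in F,\ y_0=1\}.$$

The maximum is attained because of (5.2). Since $v_R\ge G(p^0)$, a maximizer $p$ satisfies

$$\rho|p|+R|T^*p|\le-G(p^0).$$

The cone $F$ is now polyhedral. By Hoffman's error bound there is a feasible solution $p'$ of (D) with $|p-p'|\le W/R$, where $W$ is moderate and independent of $R$.

Each $\sigma_i$ is continuous on $F_i$ [15, Theorem 10.2]. Being semialgebraic, it is Hölder continuous on the part of $F_i$ in the unit ball, by the Łojasiewicz inequality. It is also positively homogeneous. A moderate choice of $R$ therefore gives

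$$v_R\le G(p)\le G(p')+\varepsilon/2\le\inf(P)+\varepsilon/2 .$$

Lemma 2 solves the problem restricted to this ball. ∎

## 6. Converse theorems

By a *dual system* we mean finitely many linear equations over $K$ in blocks $p_i\in F_i$, $i=1,\dots,m$. Each $F_i$ is either $R_+$ or the cone (2.2) of a function in $\mathcal H$. Inequalities and free variables are included through slack variables and differences.

Every dual system is the constraint system (2.3) of an *associated* initialized program. The coefficients of the equations determine $A_i$ and $b_i$, and the constant terms determine a linear objective $f_0(x)=b_0x$. We take $a_i=0$ and $c_i=-\kappa$, where $\kappa$ is a fixed positive integer exceeding every $|h(0)|$. Define the *cost* of a solution to be

$$\sum_{i=1}^m\bigl[\kappa y_i+|\sigma_i(p_i)|\bigr].$$

The cost is positively homogeneous, and it is an upper bound for $-G(p)$.

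A chain of constraints $B$ easily produces extreme numbers. The difficulty is that the chain must approach the boundary of $C_h$, where $h^*$ may be enormous. The next lemma lets the multipliers shrink fast enough to offset this. In both lemmas we assume that some $C_h$ is not semilinear, and that $K$ contains the entries of the vectors in Lemma 3.

**Lemma 4.** *For each $k$ one can construct, in time polynomial in $k$, a dual system $\Gamma_k$ with a distinguished variable $w\in R_+$ having two properties. Every solution has $w>0$. Some solution has $w\le2^{-2^k}$ and cost $O(k)$.*

*Proof.* By Lemma 1 there is a positive integer $D$ such that

$$|h^*(z^0+se+2s^2e')|\le2^{D(\ell+1)}\qquad\text{for } s=2^{-\ell},\ \ \ell=0,1,2,\dots$$

Define

$$\lambda_0=D+1,\qquad \ell_j=\lfloor\lambda_j/(D+1)\rfloor,\qquad\lambda_{j+1}=\lambda_j+\ell_j .$$

The $\lambda_j$ grow geometrically, so $\lambda_r\ge2^k$ for some $r=O(k)$. Let $\Gamma_k$ consist of the constraints

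$$w_0=2^{-\lambda_0},\qquad B(\alpha_j,w_j,w_{j+1})\quad(0\le j<r),$$

and take $w=w_r$. By (3.2), $w_j>0$ implies $w_{j+1}>0$.

Again by (3.2), the values $w_j=2^{-\lambda_j}$ and $\alpha_j=2^{\ell_j-\lambda_j}$ give a solution. All its scalar variables, including the slacks, are at most 1. The $j$th nonlinear block has

$$|\sigma|\le2^{\ell_j-\lambda_j+D(\ell_j+1)}\le2^D .$$

The cost is therefore $O(k)$. ∎

**Lemma 5.** *From any dual system $\Sigma$ one can construct in polynomial time an initialized program, with linear objective, such that*

$$\inf(P)=-\infty\ \text{ if }\Sigma\text{ has no solution},\qquad -\tfrac12\le\inf(P)\le0\ \text{ otherwise}.$$

*If every solution of $\Sigma$ has $\sum y_i\ge Y>0$, then every feasible solution of the new problem (D) has a multiplier in $(0,1/Y]$.*

*Proof.* We use the following bound [3]. A solvable system of polynomial equations and inequalities of bounded degree, with integer coefficients and total length $L'$, has a solution of norm at most $2^{2^{O(L')}}$.

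Adjoin to $\Sigma$ variables for the numbers $\sigma_i(p_i)$, and one variable for a generator of a fixed field containing all the coefficients. In each block select one alternative from the quantifier-free description of the graph of $\sigma_i$. The bound then gives a number $k$, polynomial in the length of $\Sigma$, such that if $\Sigma$ is solvable it has a solution of cost at most $2^{2^k}$.

Form a new system as follows. Multiply the constant terms of $\Sigma$ by the variable $w$ of $\Gamma_k$. Adjoin $\Gamma_k$, and require that the multipliers $y_i$ of $\Sigma$ have sum at most 1.

Every solution of the new system has $w>0$, and division by $w$ yields a solution of $\Sigma$. In particular $w\le1/Y$. Conversely, suppose $\Sigma$ is solvable. Multiply the solution described above by the small value of $w$ in Lemma 4. The result has cost at most 1, so its multipliers have sum at most 1. The new system therefore has a solution of cost at most $M$, for a known positive integer $M=O(k)$.

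Take the associated program and divide its objective by $2M$. This divides the optimal value and the multipliers $y_1,\dots,y_m$ by $2M$. The assertions follow from (2.5). ∎

**Theorem 3.** *(a) Suppose some $C_h$ is not semilinear. Then over some fixed $K$ there are initialized programs, of length polynomial in $k$ and with $-1\le\inf(P)\le0$, such that every feasible solution of (D) has a multiplier satisfying*

$$0<y_i\le2^{-2^k}.$$

*(b) Suppose some $C_h$ is not a polytope. Then for some fixed $K$ and $\varepsilon_0>0$ there are initialized programs, of length polynomial in $k$ and with $\inf(P)=-1$, such that every $\varepsilon_0$-solution of (P) has $|x|\ge2^{2^k}$.*

*Proof.* (a) Let $\Sigma$ consist of the constraints $s_0=8$ and $B(s_{j+1},s_j,1)$ for $0\le j<k$. By (3.2), the values $s_j=8^{2^j}$ give a solution. Every solution has $s_{j+1}/4\ge(s_j/4)^2$, and hence $s_k\ge2^{2^k}$. Apply Lemma 5.

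(b) A compact convex semilinear set is a polytope. So $C_h$ is not semilinear, or not bounded, or not closed.

Suppose first that $C_h$ is not semilinear. Add the equation $w=0$ to $\Gamma_k$. The system becomes unsolvable, so the associated program is unbounded below. The special solution in Lemma 4 has cost at most some integer $M=O(k)$, $M\ge1$. It violates only the new equation, and by at most $2^{-2^k}$. By (2.4), every feasible $x$ satisfies

$$f_0(x)\ge-M-2^{-2^k}|x| .$$

Divide the objective by $4M$, and constrain the new objective to be at least $-1$. The assertion then holds with $\varepsilon_0=1/2$.

In the other two cases we minimize $-s_1/S$ subject to $s_1\le S$ and a chain of further constraints, where $S$ is a large integer constant. The chain will be strictly satisfied at the origin and will allow $s_1=S$. It will force $s_{j+1}\ge s_j^{\,\beta}$ whenever $s_j\ge S-1$, for a fixed $\beta>1$. Then $O(k)$ links suffice, with $\varepsilon_0=1/S$.

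If $C_h$ is unbounded, then $h(sv)/s\to+\infty$ for some signed coordinate vector $v$. By semialgebraicity, $h(sv)-\kappa\ge s^\beta$ for some $\beta>1$ and all large $s$. Use the constraints $h(s_jv)-\kappa\le s_{j+1}$.

If $C_h$ is not closed, choose an algebraic point $\bar z\in\operatorname{cl}C_h\setminus C_h$ and put

$$\mu(s)=\max\{\bar zv-h(v)\mid |v|_\infty\le s\}.$$

Then $\mu(s)\to+\infty$, because $\bar z\notin C_h$. For every $z\in C_h$ we have $\mu(s)\le h^*(z)+s|\bar z-z|_1$, so $\mu(s)=o(s)$. By semialgebraicity, $\mu(s)\le s^\theta$ for some $\theta<1$ and all large $s$. Use the constraints

$$s_j+h(v_j)-\bar zv_j\le\kappa,\qquad |v_j|_\infty\le s_{j+1}+1 .$$

They imply $\mu(s_{j+1}+1)\ge s_j-\kappa$, which gives the required growth for any $\beta\in(1,1/\theta)$. ∎

By [16, Theorem 2], the feasible solutions of the ordinary Lagrangian dual are exactly the $y$-parts of the feasible solutions of (D). Part (a) therefore applies to the ordinary dual as well.

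In any fixed number field, the numbers in Theorem 3 have length at least a constant times $2^k$. Combining Theorems 1, 2 and 3 gives the classification.

**Theorem 4.** (Classification) *For a dictionary $\mathcal H$ the following are equivalent.*

*(a) Every $C_h$ is semilinear.*

*(b) For every $K$, an $\varepsilon$-solution of (D) can be computed in binary in polynomial time, for all initialized programs with finite optimal value.*

*(c) For every $K$, problem (D) has a feasible solution of polynomial length, for all initialized programs with optimal value in $[-1,0]$.*

*The following are also equivalent.*

*(a′) Every $C_h$ is a polytope.*

*(b′) For every $K$, an $\varepsilon$-solution of (P) can be computed in binary in polynomial time, for all initialized programs with finite optimal value.*

*(c′) For every $K$ and every fixed $\varepsilon$, problem (P) has an $\varepsilon$-solution of polynomial length, for all initialized programs with optimal value $-1$.*

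It remains to consider algorithms that return only the optimal value. Recall that PosSLP is the problem of deciding whether an integer, given by a circuit of additions, subtractions and multiplications starting from 1, is positive [2].

**Theorem 5.** *Suppose some $C_h$ is not semilinear. Over a suitable $K$, exact solvability of dual systems reduces in polynomial time to distinguishing, for initialized programs, between*

$$\inf(P)=-1\qquad\text{and}\qquad-\tfrac12\le\inf(P)\le0 .\tag{6.1}$$

*Suppose further that the sets $C_h$ include both $C$ and its polar $C^\circ$, where $C$ is compact, has $0$ in its interior, and is not a polytope. Then over a suitable $K$ the distinction (6.1) is PosSLP-hard.*

*Proof.* For the first assertion, add the constraint $f_0(x)\ge-1$ to the program of Lemma 5. For the second, it suffices to reduce PosSLP to the solvability of dual systems.

Let $Q=\{(y,z)\mid y\ge0,\ z\in yC\}$. Its dual cone is $\{(y,z)\mid y\ge0,\ -z\in yC^\circ\}$, so both cones are available in dual systems. Let $\mathcal Q$ be a product of copies of $Q$ and $R_+$, with dual cone $\mathcal Q^+$. Suppose that

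$$\alpha=\min\{cp\mid Mp=b,\ p\in\mathcal Q\}\tag{6.2}$$

is attained, and that some feasible point has all its $Q$-blocks in the interior of $Q$. Then the conic dual also attains the value $\alpha$. For $t\ge0$, the equation $u=\alpha t$ is therefore equivalent to the existence of $p$ and $\eta$ with

$$Mp=tb,\qquad p\in\mathcal Q,\qquad tc-M^*\eta\in\mathcal Q^+,\qquad cp=u=b\eta .\tag{6.3}$$

Indeed, the first three conditions give $cp\ge\alpha t\ge b\eta$, and multiples of the optimal solutions give equality. Writing a free variable as a difference, we can thus express multiplication of any variable by $\alpha$.

Take $z^0,e,e'$ from Lemma 3, including its final assertion. For $0\le s\le1$, let $\varphi(s)$ be the least $u\in[0,2]$ with $z^0+se+ue'\in C$. This function is convex and nondecreasing, and

$$|\varphi(s)-s^2|\le s^3/2.$$

The points with $\varphi(s)<u\le2$ are interior to $C$.

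Let $\delta$ be the minimum of $s_k$ subject to $s_0=\frac14$ and $\varphi(s_j)\le s_{j+1}\le\frac14$. This is a problem of the form (6.2), and $s_j\equiv\frac14$ supplies the required interior point. From $s^2/2\le\varphi(s)\le2s^2$ we get $0<\delta\le2^{-2^k}$. By (6.3), we may use $\delta$ and $\delta^2$ as coefficients in dual systems, at the price of $O(k)$ blocks for each occurrence.

Now take an instance of PosSLP. Following [20], express products by squares, and carry every number as a difference of two nonnegative numbers. The identities needed are

$$ab=\tfrac12\bigl[(a+b)^2-a^2-b^2\bigr],\qquad (a-b)^2=(2a^2+2b^2)-(a+b)^2 .$$

The given integer becomes $U-U'$, where $U$ and $U'$ are values in a circuit with inputs $0,1$ and with $n$ gates that add, halve or square. Here $n$ is linear in the size of the instance. All values in the circuit lie in $[0,V]$, where $V=2^{2^n}$.

Take $k=n+4$, and replace each squaring gate by $s\mapsto\varphi(\delta s)/\delta^2$. Zero values remain zero. For $0<s\le2V$, the replacement changes the logarithm of the output by at most $2\delta V$. By induction, the logarithmic error after $j$ gates is at most $(2^j-1)\,2\delta V$, and all values stay below $2V$. The new outputs $\tilde U,\tilde U'$ therefore differ from $U,U'$ by at most $2^{n+2}\delta V^2<\frac14$. Hence

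$$U-U'>0\iff\tilde U-\tilde U'\ge\tfrac12 .\tag{6.4}$$

Finally, relax each modified gate, with input $s$ and output $s'$, to

$$z^0+\delta s\,e+\delta^2s'e'\in C,\qquad0\le\delta s\le1,\qquad0\le\delta^2s'\le2 ,$$

and keep the linear gates as equations. By monotonicity, $\tilde U$ and $\tilde U'$ are the minima of the corresponding variables. Increasing the output of each modified gate slightly, in order, gives the interior point required for (6.2).

By (6.3) with $t=1$, the equations $u=\tilde U$ and $u'=\tilde U'$ can be expressed by systems whose coefficients involve $\delta$ and $\delta^2$. Eliminate these coefficients as above, and add the inequality $u-u'\ge\frac12$. The result is a dual system of polynomial length. By (6.4), it is solvable exactly when the given integer is positive. ∎

Consider in particular dictionaries whose conjugate domains are convex bodies with the origin in their interior, and form a family closed under polarity. Unless PosSLP can be solved in polynomial time, the optimal values of initialized programs over such a dictionary can be approximated in polynomial time, for every $K$, if and only if the duals are linearly constrained.
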